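\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{pf}
{\noindent\textit{Proof.}\hspace{1.2mm}}
{\hspace{\fill}$\square$\medskip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{\bf Minimax-Optimal Extremum-Seeking Boundary Control\\
for a Schr\"odinger PDE from Noisy Cost Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the least loss with which an unknown static map can be minimized through the boundary-actuated Schr\"odinger equation on an interval, when the only measurement is the map output in Gaussian white noise. The map is $C^2$ and strongly convex with bounded Hessian, the unknown initial state lies in a Sobolev ball of order $s>0$, and the actuator is unconstrained. As the horizon $T$ grows, the minimax expected excess cost is shown to be asymptotic to an explicit constant times $T^{(2s+1)/(4s+1)}$. One extremum-seeking controller attains this constant for every such map and every such ball. It knows the PDE, the horizon and the noise level, but neither the map nor the ball. No causal controller has a smaller worst-case constant, even if it is given both. The lower bound rests on a van Trees inequality weighted by the resolvent of a random matrix built from the innovation process.
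\end{abstract}

\section{Introduction}

Extremum seeking (ES) steers a plant to the optimum of a map that is known only through its measured values \cite{KW00}. When the actuator reaches the map through a partial differential equation (PDE), the established approach compensates the PDE by backstepping and shapes the dither by motion planning \cite{book}. Biazetto, de Andrade, Oliveira and Krstic carried this program to the Schr\"odinger equation \cite{source}, building on \cite{Ren}, and to the Euler--Bernoulli beam \cite{beam}. These designs concern locally quadratic maps and local convergence to a neighborhood of the optimum. They assume no noise, and they feed back the distributed state as well as the cost. For diffusion, Guay and Dochain \cite{Guay} obtain local practical convergence from the noise-free cost alone. Unlike diffusion, however, the Schr\"odinger equation never forgets its initial state. Its infinitely many modes oscillate until they are identified and cancelled, and the cost is insensitive to them, to first order, at the optimum. Optical wavefront control from intensity data meets the same difficulty, and its information limits are studied in \cite{Pog}.

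With noise, identifying the modes requires time away from the optimum, so the problem becomes one of dual control. Noisy ES in finite dimension goes back to \cite{KW52}; see also \cite{SS}. For smooth strongly convex static maps, the optimal cumulative excess cost, or regret, has order $\sqrt T$ up to logarithms \cite{Shamir,HL}. Exploring first and committing afterwards is rate-optimal, up to logarithms, for bandit phase retrieval \cite{LH}. Optimal exploration schedules and sharp $\sqrt T$ constants have been studied in parametric models \cite{Colin,tradeoff}, and the van Trees inequality \cite{GL} gives regret lower bounds in adaptive linear control \cite{ZS}. These results do not cover an undamped plant with infinitely many unknown modes. We are not aware of an earlier determination of the optimal regret, or of its order, for the plant of \cite{source}.

The present work finds both the order and the constant. The map may be any $C^2$ strongly convex function with bounded Hessian, the cost is observed in white noise of intensity $\sigma^2$, and no amplitude or rate limit is placed on the actuator. Over initial states in a Sobolev ball of order $s>0$ and radius $L$, the minimax regret is asymptotic, as $T\to\infty$, to
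\begin{equation}
R_T^*=(4s+1)\,L^{\frac{2}{4s+1}}
\left(\frac{\sigma^2}{(s+1)(2s+1)\Lambda}\right)^{\frac{2s}{4s+1}}
(\kappa T)^{\frac{2s+1}{4s+1}}. \label{eq:Rstar}
\end{equation}
The map enters through two numbers, defined in \eqref{eq:constants}. The number $\kappa$ is the cost of residual oscillation, and $\Lambda$ measures the most information that probing can yield per unit of cost. The value \eqref{eq:Rstar} is attained, with no smallness condition on the initial error, by a controller that knows only the PDE, $T$ and $\sigma$. It cannot be improved by a controller that also knows the map, $s$ and $L$. To leading order, therefore, the loss is due entirely to the unknown state of the PDE, and learning the map is free.

The controller uses classical statistical tools: finite-difference descent \cite{KW52}, thresholding \cite{DJ}, and Pinsker's filters with unbiased risk estimation \cite{Pinsker,Tsybakov}. The main new step is the lower bound. The usual van Trees inequality counts the unknown oscillation as if it were a known probing signal. We correct this by retaining the random part of the Hessian of the log-likelihood. Because the Schr\"odinger frequencies are squares, this random matrix satisfies Pastur's equation \cite{Pastur}, which turns out to be exactly the trade-off between probing and residual error. The argument was suggested by the threshold phenomenon in spiked matrix estimation \cite{LM}, although no result from that theory is used.

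Section~\ref{sec:problem} describes the plant and the regret. Section~\ref{sec:design} constructs the controller and bounds its estimation errors. The matching upper and lower bounds are proved in Section~\ref{sec:analysis}. Section~\ref{sec:example} evaluates the result on an example, and Section~\ref{sec:conclusion} discusses its scope.

\section{Problem Formulation}\label{sec:problem}

\subsection{Schr\"odinger Mathematical Model}

The plant, taken from \cite{source}, is
\begin{equation}
u_t+i\,u_{xx}=0,\qquad u_x(t,0)=0,\qquad u(t,1)=\theta(t),\qquad \dot\theta=U, \label{eq:pde}
\end{equation}
for $x\in[0,1]$, with complex input $U$. Since constants are equilibria, we choose the origin so that $\theta(0)=0$. We identify $\mathbb C$ with $\mathbb R^2$ and write $|\cdot|$ for Euclidean and $\ell^2$ norms. For $m\ge0$ let
\[
k_m=(m+\tfrac12)\pi,\qquad \mu_m=k_m^2,\qquad b_m=2(-1)^m/k_m .
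\]
The initial state is $u_0=\sum_m c_m\cos(k_mx)$, where $c$ is an unknown element of
\[
\mathcal S(s,L)=\Big\{c:\ \sum_{m\ge0}(m+\tfrac12)^{2s}|c_m|^2\le L^2\Big\},\qquad s,L>0 .
\]
Because $1=\sum_m b_m\cos(k_mx)$ in $L^2(0,1)$, the solution for $U\in L^2_{\rm loc}$ is
\begin{equation}
u(t,x)=\theta(t)+\sum_m z_m(t)e^{i\mu_mt}\cos(k_mx),\qquad
\dot z_m=-b_me^{-i\mu_mt}U,\qquad z(0)=c. \label{eq:modal}
\end{equation}
For $z\in\ell^2$ put $f_z(t)=\sum_m z_me^{i\mu_mt}$. The trace $\Theta(t)=u(t,0)$ is the $L^2_{\rm loc}$ function
\begin{equation}
\Theta=f_c+\Theta_U,\qquad \Theta_U(t)=\int_0^t\big(1-f_b(t-r)\big)U(r)\,dr, \label{eq:trace}
\end{equation}
and $\Theta_U$ is continuous.

With $\Pi=8/\pi$ we have $\mu_m=(2m+1)^2\,2\pi/\Pi$, so $f_z$ is $\Pi$-periodic. Let $\langle\cdot\rangle$ denote the mean over a period. The frequencies are distinct and positive, so $\langle|f_z|^2\rangle=|z|^2$ and $\langle f_z\rangle=\langle f_z^2\rangle=0$. Hence, for every real symmetric $2\times2$ matrix $M$,
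\begin{equation}
\langle f_z\rangle=0,\qquad \langle f_z^\top Mf_z\rangle=\tfrac12(\tr M)|z|^2. \label{eq:orth}
\end{equation}
Dispersion enters through the following well-known estimate (cf.\ \cite{Bourgain}).

\begin{lemma}\label{lem:L4}
For every $\epsilon>0$, $\ \langle|f_z|^4\rangle^{1/2}\le C_\epsilon\sum_m(m+\frac12)^{2\epsilon}|z_m|^2$.
\end{lemma}
\begin{pf}
By the divisor bound, an integer $j$ has at most $C_\epsilon j^\epsilon$ representations $j=(2m+1)^2+(2n+1)^2$, and each of them satisfies $j\le32(m+\frac12)^2(n+\frac12)^2$. Apply Parseval's identity to $f_z^2$, and then the Cauchy--Schwarz inequality to each of its Fourier coefficients.
\end{pf}

\subsection{Control Problem}

We treat minimization; maximization follows by a change of sign.

\begin{assumption}\label{as:Q}
$Q\in C^2(\mathbb R^2)$ and $\lambda_-I\preceq\nabla^2Q\preceq\lambda_+I$ for some $0<\lambda_-\le\lambda_+$.
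\end{assumption}

Let $\Theta^*$ be the minimizer, $y^*=Q(\Theta^*)$, $q(e)=Q(\Theta^*+e)-y^*$ and $H=\nabla^2q(0)$. Define
\begin{equation}
\kappa=\frac{\tr H}{4},\qquad \Lambda=\sup_{e\ne0}\frac{|\nabla q(e)|^2}{2q(e)}. \label{eq:constants}
\end{equation}
Then $\lambda_{\max}(H)\le\Lambda\le\lambda_+$, and $\Lambda=\lambda_{\max}(H)$ if $Q$ is quadratic. The only measurement is
\begin{equation}
dY_t=Q(\Theta(t))\,dt+\sigma\,dB_t, \label{eq:obs}
\end{equation}
where $B$ is a standard real Brownian motion and $\sigma>0$.

A \emph{controller} is a nonanticipative measurable functional $U$ of $Y$, and possibly of an independent random seed, such that $U\in L^2(0,T)$ on every path and the closed loop has a weak solution for each $c\in\mathcal S(s,L)$. By Lemma~\ref{lem:L4} the drift in \eqref{eq:obs} is square integrable on every path, so the law of this solution is unique \cite[Ch.~7]{LS}. The \emph{regret} is
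\[
R_T(U,c)=\E\int_0^T\big(Q(\Theta(t))-y^*\big)\,dt .
\]

Throughout, $\ell=\log T$ and $T$ is large. Constants $C$ and all $o(\cdot)$ and $O(\cdot)$ terms may depend on $Q,s,L,\sigma$, but they are uniform in $c\in\mathcal S(s,L)$. We use the abbreviations
\begin{equation}
\alpha=\frac{\sigma^2}{\Lambda},\quad
\beta=\frac{(s+1)(2s+1)}{2s^2},\quad
\rho=T^{-\frac{s}{4s+1}},\quad
N=\Big\lceil\Big(\frac{(s+1)(2s+1)\kappa TL^4}{\alpha}\Big)^{\frac1{4s+1}}\Big\rceil . \label{eq:N}
\end{equation}
Note that $\int_0^1(1-x^s)^2dx=1/\beta$ and $R_T^*\sim(4s+1)\kappa TL^2N^{-2s}\asymp T\rho^2$. In particular, $R_T^*$ exceeds $\sqrt T$ by a positive power of $T$.

\section{Extremum Seeking Boundary Control Design}\label{sec:design}

\subsection{Boundary Transfer Signal}

One period suffices to change $\theta$ and finitely many modal amplitudes by prescribed amounts. The cost of doing so does not grow with the number of modes.

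\begin{lemma}\label{lem:move}
Let $\Delta_\theta\in\mathbb C$, let $\Delta=(\Delta_n)$ be finitely supported, and apply
\begin{equation}
U(t)=\frac1\Pi\Big(\Delta_\theta-\sum_n\frac{\Delta_n}{b_n}e^{i\mu_nt}\Big) \label{eq:move}
\end{equation}
during one period that starts at a multiple of $\Pi$ in the state $(\theta^0,z^0)$. The final state is $(\theta^0+\Delta_\theta,z^0+\Delta)$. Over that period, $\sup|\theta|$, $\sup|z|$ and $\langle|\Theta|^2\rangle^{1/2}$ are at most an absolute constant times $|\theta^0|+|z^0|+|\Delta_\theta|+|\Delta|$.
\end{lemma}
\begin{pf}
We may start at $t=0$. Integrating \eqref{eq:modal} gives $\theta=\theta^0+t\Delta_\theta/\Pi+r$ and $z_m=z^0_m+t\Delta_m/\Pi+r_m$, where $r$ and all $r_m$ vanish at $t=\Pi$. Since $|\mu_n-\mu_m|\ge\pi|n-m|k_n$,
\[
|r|\le C\sum_n\frac{|\Delta_n|}{n+1},\qquad
|r_m|\le\frac{C|\Delta_\theta|}{(m+1)^3}+C\sum_{n\ne m}\frac{|\Delta_n|}{(m+1)|n-m|}.
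\]
The sequence $\sum_{m\ne n}\frac1{(m+1)|n-m|}\le C\frac{\log(n+2)}{n+1}$ is square summable in $n$. Thus $|r|+\sum_m|r_m|\le C(|\Delta_\theta|+|\Delta|)$. The bounds follow, the last one from
$\Theta=\theta^0+f_{z^0}+\frac t\Pi(\Delta_\theta+f_\Delta)+r+\sum_mr_me^{i\mu_mt}$.
\end{pf}

The controller alternates transfers \eqref{eq:move} with \emph{holds}, during which $U=0$. The duration of every hold is rounded up to a multiple of $\Pi$. During a hold,
\[
z=c-h,\qquad \Theta=\theta+f_z ,
\]
where the \emph{setting} $(\theta,h)$ is known to the controller. The vector $h$ is its current estimate of $c$, and is supported on $m<\bar N:=\lceil T\rceil$. The initial setting is $(0,0)$.

\subsection{Demodulation Signals}

\step{Mean value.} A hold of length $\tau$ gives $\bar y=\tau^{-1}\int dY$. This is Gaussian with variance $\sigma^2/\tau$ and mean $\bar Q(\theta,h)=\langle Q(\theta+f_{c-h})\rangle$. By \eqref{eq:orth}, the Hessian of $\bar Q$ lies between $\lambda_-I$ and $\lambda_+I$, and
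\begin{gather}
\tfrac{\lambda_-}2\big(|\theta-\Theta^*|^2+|z|^2\big)\le\bar Q-y^*\le\tfrac{\lambda_+}2\big(|\theta-\Theta^*|^2+|z|^2\big), \label{eq:coercive}\\
|\bar Q(\theta,h)-Q(\theta)|\le C|z|^2,\qquad |\nabla_\theta\bar Q(\theta,h)-\nabla Q(\theta)|\le C|z|. \label{eq:close}
\end{gather}

\step{Gradient.} Let $\tau_0=\ell^6\sqrt T$. With $h$ fixed, hold each of $\theta$, $\theta+T^{-1/8}$ and $\theta+iT^{-1/8}$ for time $\tau_0$. The first mean value is denoted by $\bar y(\theta)$. The two forward difference quotients form the estimate $\hat g(\theta)\in\mathbb C$.

\step{Modal amplitudes.} After computing $\hat g=\hat g(p)$ at a setting $(p,h)$, hold that setting for a further time $\tau$ and form the \emph{read-out}
\begin{equation}
X_m=h_m+\frac{2}{\tau\,\overline{\hat g}}\int e^{-i\mu_mt}\,dY_t,\qquad m<\bar N. \label{eq:readout}
\end{equation}
Conditionally on the past,
\begin{equation}
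X=\xi+\omega^{-1/2}\varepsilon,\qquad \omega=\frac{\tau|\hat g|^2}{2\sigma^2}, \label{eq:sequence}
\end{equation}
where the real and imaginary parts of the $\varepsilon_m$ are independent standard normal variables. We call $\omega$ the precision.

The mean $\xi$ does not depend on $\tau$, and we extend it by zero to $m\ge\bar N$. With $g=\nabla Q(p)$, we have $Q(p+f_z)=Q(p)+\Re(\bar gf_z)+O(|f_z|^2)$ and $2\langle e^{-i\mu_mt}\Re(\bar gf_z)\rangle=\bar gz_m$. Bessel's inequality therefore gives
\begin{equation}
|\xi-c|\le\frac{|\hat g-g|\,|z|+C\langle|f_z|^4\rangle^{1/2}}{|\hat g|}+LT^{-s}. \label{eq:bias}
\end{equation}
Thus one constant offset from the optimizer reads all the modes at once, and no high-frequency dither is needed.

\subsection{Implementable Extremum Seeking Control Law}

Let $w\in\mathbb R^n$ collect some of the real coordinates of the setting. A \emph{descent step of width $\delta$} holds $w$, and its $n$ shifts by $\delta$ along the coordinate axes, for time $\ell^2\delta^{-4}$ each. It then subtracts from $w$ the vector of difference quotients of the mean values, divided by $\ell$. Let $\mathcal W$ be the set of filters $F=(F_m)$ of the form
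\[
F_m=\Big(1-\big((m+\tfrac12)/n\big)^{r}\Big)_+,\qquad n\in\{1,\dots,\bar N\},\quad \bar Nr\in\{1,\dots,\bar N^2\}.
\]
Filters act on sequences coordinatewise. The controller $U^\circ$ has five stages.

\begin{enumerate}
\item \emph{Coarse descent.} Make $\lceil\ell^3\rceil$ descent steps of width $T^{-1/12}$ in $\theta$ and the $h_m$ with $m<T^{1/8}$. Call the resulting boundary value $\hat\theta$.

\item \emph{Calibration.} Let $\mathcal G=\{\hat\theta+e:\ e\in\ell^{-2}\mathbb Z^2,\ \ell^{-1}\le|e|\le\ell\}$. Compute $\bar y$ and $\hat g$ on $\mathcal G$ and at $\hat\theta$, $\hat\theta+1/\ell$ and $\hat\theta+i/\ell$. Set
\[
\hat\kappa=\frac\ell4\Big(\Re\,\hat g(\hat\theta+1/\ell)+\Im\,\hat g(\hat\theta+i/\ell)\Big),\qquad
\hat\Lambda=\max_{\theta\in\mathcal G}\frac{|\hat g(\theta)|^2}{2(\bar y(\theta)-\bar y(\hat\theta))},
\]
and $\hat\psi=(2\sigma^2/(\hat\Lambda\hat\kappa T))^{1/2}$. The probing point $p$ is the first maximizer in a fixed ordering of $\mathcal G$.

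\item \emph{Refinement.} Repeat the following $\lceil\ell\rceil$ times. Compute $\hat g(p)$, take a read-out $X$ of length $\tau_0$, and replace each $h_m$ by $X_m\mathbf 1\{|X_m|>2T^{-1/4}\}$.

\item \emph{Probing.} Compute $\hat g=\hat g(p)$ and take a read-out $X$ of length $\tau_0$, with precision $\omega_0$. Choose $\hat F\in\mathcal W$ to minimize
\begin{equation}
\hat J(F)=\sum_{m<\bar N}(1-F_m)^2\Big(|X_m|^2-\frac2{\omega_0}\Big)+2\hat\psi|F| . \label{eq:criterion}
\end{equation}
At the same setting and with the same $\hat g$, take a second read-out $X'$ of length
$\tau_1=2\sigma^2|\hat g|^{-2}\big(2|\hat F|/\hat\psi+\sqrt T\big)$.
Then transfer to the setting $(\hat\theta,\hat FX')$.

\item \emph{Final descent.} Until time $T$, make descent steps in $\theta$ alone, of widths $\delta_k=(1-\ell^{-2})^k$, $k\ge0$.
\end{enumerate}

As a safeguard, if an instruction is undefined or calls for a setting of norm larger than $2\ell$, the controller holds its current setting until time $T$. By Lemma~\ref{lem:move}, every period then costs at most $C\ell^2$ on every path. The closed loop is solved one hold at a time, and $U^\circ$ depends only on $T$ and $\sigma$.

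\subsection{Estimation Errors}

Let $\mathcal E$ be the event on which the following bounds hold.
\begin{itemize}
\item In every read-out, $|\varepsilon_m|\le\ell$ for all $m<\bar N$.
\item The noise in every mean value, and every linear form in the noise that appears in \eqref{eq:expand1} or \eqref{eq:expand2} below, is at most $\ell$ conditional standard deviations in modulus.
\item Every sum $\sum_ma_m(|\varepsilon_m|^2-2)$ in \eqref{eq:expand1} or \eqref{eq:expand2} is at most $\ell^2|a|$ in modulus.
\end{itemize}
There are at most $T^C$ such conditions, and the coefficients in each are fixed before the corresponding hold. The Gaussian tail bound and Bernstein's inequality \cite{BLM} give
\begin{equation}
\mathbb P(\mathcal E^c)\le T^Ce^{-\ell^2/C}=o(T^{-1}). \label{eq:bad}
\end{equation}

\begin{lemma}\label{lem:descent}
Consider descent steps in $n$ coordinates whose widths satisfy $\delta_{k+1}\ge(1-\ell^{-2})\delta_k$. Let $w^*$ minimize $\bar Q$ over those coordinates. On $\mathcal E$,
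\[
|w_k-w^*|\le(1-\lambda_-/\ell)^k|w_0-w^*|+C\sqrt n\,\delta_k .
\]
\end{lemma}
\begin{pf}
Each mean value has error at most $C\delta_k^2$, so each difference quotient is within $C\delta_k$ of the corresponding partial derivative. For $\ell\ge\lambda_+$, the exact gradient step is a contraction with ratio $1-\lambda_-/\ell$. Hence
$|w_{k+1}-w^*|\le(1-\lambda_-/\ell)|w_k-w^*|+C\sqrt n\,\delta_k/\ell$.
The claim follows by induction once $\ell\ge2/\lambda_-$.
\end{pf}

\begin{lemma}\label{lem:errors}
On $\mathcal E$ we have $\hat\kappa=\kappa+o(1)$ and $\hat\Lambda=\Lambda+o(1)$. At the setting $(p,h)$ of Stage 4,
\begin{equation}
\frac1{C\ell}\le|\hat g|\le C\ell,\qquad
\frac{|\hat g|^2}{2(\bar Q(p,h)-y^*)}=\Lambda+o(1),\qquad |\xi-c|=o(\rho). \label{eq:stage4}
\end{equation}
\end{lemma}
\begin{pf}
\textbf{Coarse descent.} Put $\epsilon_0=\min\{1/48,s/8\}$. The modes not used in Stage 1 have norm at most $LT^{-s/8}$. By \eqref{eq:coercive}, $|\theta-\Theta^*|+|z|\le CT^{-s/8}$ at $w^*$. Since $\sqrt n\,\delta\le CT^{1/16-1/12}$, Lemma~\ref{lem:descent} shows that the iterates stay bounded and that Stage 1 ends with
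\begin{equation}
|\hat\theta-\Theta^*|+|z|\le CT^{-\epsilon_0}. \label{eq:coarse}
\end{equation}

\step{Calibration.} A mean value over time $\tau_0$ has noise at most $T^{-1/4}$. By \eqref{eq:close},
\begin{equation}
|\bar y(\theta)-Q(\theta)|\le C(T^{-1/4}+|z|^2),\qquad
|\hat g(\theta)-\nabla Q(\theta)|\le C(T^{-1/8}+|z|). \label{eq:graderr}
\end{equation}
In Stage 2 these errors are $O(T^{-\epsilon_0})$. Since $\nabla q(e)=He+o(|e|)$, it follows that $\hat\kappa\to\kappa$.

On $\mathcal G$ we have $1/(C\ell)\le|\nabla Q|\le C\ell$ and $Q-y^*\ge1/(C\ell^2)$. Each ratio in the definition of $\hat\Lambda$ is thus $1+o(1)$ times $|\nabla Q|^2/(2(Q-y^*))$. This last function is continuous away from $\Theta^*$, and every point other than $\Theta^*$ is within $o(1)$ of $\mathcal G$. Therefore $\hat\Lambda$ and $|\nabla Q(p)|^2/(2(Q(p)-y^*))$ both tend to $\Lambda$. By \eqref{eq:close} and \eqref{eq:graderr}, the first two claims in \eqref{eq:stage4} hold whenever $|z|=O(T^{-\epsilon_0})$.

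\step{Refinement.} We always have $z_m=c_m$ for $m\ge\bar N$. For small $\epsilon>0$, Lemma~\ref{lem:L4} therefore gives
\begin{equation}
\langle|f_z|^4\rangle^{1/2}\le C_\epsilon T^{\epsilon}\big(|z|^2+T^{-2s}\big). \label{eq:L4z}
\end{equation}
As long as $|z|=O(T^{-\epsilon_0})$, we may insert \eqref{eq:graderr} and \eqref{eq:L4z} in \eqref{eq:bias} and absorb the logarithm. For every small $\epsilon>0$ this yields
\begin{equation}
|\xi-c|\le C_\epsilon T^{\epsilon}\big(|z|+T^{-1/8}\big)|z|+C_\epsilon T^{-s}. \label{eq:bias2}
\end{equation}

A read-out of length $\tau_0$ has precision at least $\ell^4\sqrt T/C$, so $|X_m-\xi_m|\le T^{-1/4}$. The thresholded value is then within $3\min\{|\xi_m|,T^{-1/4}\}$ of $\xi_m$. Let $\rho_0=T^{-s/(4s+2)}$, and note that $\rho_0\le T^{-\epsilon_0}$. Splitting the sum at $m=T^{1/(4s+2)}$ gives $\sum_m\min\{|c_m|^2,T^{-1/2}\}\le C\rho_0^2$. Taking $\epsilon<\epsilon_0$ in \eqref{eq:bias2}, the new residual satisfies
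\[
|z^{\rm new}|\le4|\xi-c|+C\rho_0\le\tfrac13|z|+C\rho_0 .
\]
Thus $|z|=O(T^{-\epsilon_0})$ throughout Stage 3, and $|z|\le C\rho_0$ at its end. In Stage 4, \eqref{eq:bias2} now gives $|\xi-c|\le C_\epsilon T^\epsilon(\rho_0^2+T^{-1/8}\rho_0)+C_\epsilon T^{-s}$. This is $o(\rho)$ for small $\epsilon$, because
\[
\frac{s}{2s+1}>\frac s{4s+1},\qquad
\frac s{4s+1}-\frac s{4s+2}=\frac{s}{(4s+1)(4s+2)}\le\frac1{12}<\frac18 .
\]
All settings used so far have norm at most $\ell+C$, so the safeguard has not acted.
\end{pf}

\section{Regret and Convergence Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:pde} with the measurement \eqref{eq:obs}. Let $Q$ satisfy Assumption~\ref{as:Q}, let $s,L,\sigma>0$, and let $R_T^*$ be given by \eqref{eq:Rstar}. As $T\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] The controller $U^\circ$, which depends only on $T$ and $\sigma$, satisfies
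\[
\sup_{c\in\mathcal S(s,L)}R_T(U^\circ,c)\le(1+o(1))R_T^*,
\]
and the actuator and the whole state converge in time-averaged mean square:
\begin{equation}
\sup_{c\in\mathcal S(s,L)}\frac1T\,\E\int_0^T\Big(|\theta(t)-\Theta^*|^2+\|u(t,\cdot)-\Theta^*\|_{L^2}^2\Big)dt=O\big(T^{-\frac{2s}{4s+1}}\big). \label{eq:state}
\end{equation}
\item[(ii)] Over all controllers, including those that depend on $Q$, $s$ and $L$,
\[
\inf_U\sup_{c\in\mathcal S(s,L)}R_T(U,c)\ge(1-o(1))R_T^* .
\]
\end{enumerate}
\end{theorem}

\subsection{Proof of the Upper Bound}

By \eqref{eq:bad} and the safeguard, $\mathcal E^c$ contributes $o(\ell^2)$ to the regret, so we work on $\mathcal E$. Stage 1 lasts $O(\ell^5T^{11/24})$. Stages 2 and 3, and Stage 4 up to its second read-out, last $O(\ell^{12}\sqrt T)$. Together they cost $O(\ell^{14}\sqrt T)=o(R_T^*)$.

\step{Choice of the filter.} Put $\psi=(2\alpha/(\kappa T))^{1/2}$, so that $\hat\psi\sim\psi$, and define
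\[
\mathcal B(F)=|(1-F)\xi|^2,\qquad J(F)=\mathcal B(F)+2\psi|F| .
\]
Let $K=\omega_0^{-1}\sum_{m<\bar N}(|\varepsilon_m|^2-2)$, which does not depend on $F$. By \eqref{eq:sequence}, for $F\in\mathcal W$,
\begin{equation}
\hat J(F)-K=\mathcal B(F)+2\hat\psi|F|
+\frac{2}{\sqrt{\omega_0}}\Re\sum_m(1-F_m)^2\bar\xi_m\varepsilon_m
+\frac1{\omega_0}\sum_m(F_m^2-2F_m)(|\varepsilon_m|^2-2). \label{eq:expand1}
\end{equation}
The last two terms are at most $\mathcal B(F)/\ell+(\ell^3+2\ell^2|F|)/\omega_0$ in total modulus. Since $\omega_0\ge\ell^4\sqrt T/C$, we obtain $\hat J-K=(1+o(1))J+o(T^{-1/2})$, uniformly on $\mathcal W$.

Consider the filter with $n=N$ and with $r$ the least admissible exponent that is at least $s$. It satisfies $|(1-F)c|\le LN^{-s}$ and $|F|^2\sim N/\beta$. By \eqref{eq:N}, $\psi|F|\sim2sL^2N^{-2s}$. Since $|\xi-c|=o(\rho)$ and $\hat F$ minimizes $\hat J$,
\begin{equation}
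J(\hat F)\le(1+o(1))(4s+1)L^2N^{-2s}=(1+o(1))\frac{R_T^*}{\kappa T}. \label{eq:oracle}
\end{equation}

\step{Cost of probing.} The second read-out has precision
$\omega_1=2|\hat F|/\hat\psi+\sqrt T+O(\ell^2)$, where the last term comes from rounding and is nonnegative. By \eqref{eq:oracle} its length is $O(\ell^2T\rho^2)=o(T)$, so it ends before time $T$. By \eqref{eq:stage4} and $2\alpha/\psi=\kappa T\psi$, its cost is
\begin{equation}
\frac{2\sigma^2\omega_1}{|\hat g|^2}\big(\bar Q(p,h)-y^*\big)
=(1+o(1))\alpha\omega_1=\kappa T\psi|\hat F|+o(R_T^*). \label{eq:probecost}
\end{equation}

\step{Residual oscillation.} Writing $\varepsilon$ now for the noise in $X'$, we have
\begin{align}
|\hat FX'-\xi|^2&=\mathcal B(\hat F)+\frac{2|\hat F|^2}{\omega_1}
-\frac2{\sqrt{\omega_1}}\Re\sum_m\hat F_m(1-\hat F_m)\bar\xi_m\varepsilon_m
+\frac1{\omega_1}\sum_m\hat F_m^2(|\varepsilon_m|^2-2) \label{eq:expand2}\\
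&\le(1+\ell^{-1})\mathcal B(\hat F)+\hat\psi|\hat F|+C\ell^3T^{-1/2}. \nonumber
\end{align}
The final residual $z=c-\hat FX'$ thus satisfies $|z|^2\le\mathcal B(\hat F)+\psi|\hat F|+o(\rho^2)=O(\rho^2)$. By \eqref{eq:L4z}, $\langle|f_z|^4\rangle=o(\rho^2)$. For every $\epsilon>0$ we have $q(e)\le\frac12e^\top He+\epsilon|e|^2+C_\epsilon|e|^4$. Hence, by \eqref{eq:orth},
\begin{equation}
\min_\theta\bar Q(\theta,\hat FX')-y^*\le\langle q(f_z)\rangle\le\kappa\big(\mathcal B(\hat F)+\psi|\hat F|\big)+o(\rho^2). \label{eq:rescost}
\end{equation}

\step{Final descent.} By Lemma~\ref{lem:descent}, step $k$ of Stage 5 uses settings within $C\delta_k$ of the minimizer in \eqref{eq:rescost}, so the safeguard never acts. Including its transfers, this step costs at most $C\ell^2\delta_k^{-2}$ more than resting at that minimizer. It starts before time $T$ only if $\delta_k^{-4}\le CT$. The extra costs therefore sum to $O(\ell^4\sqrt T)$.

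Adding \eqref{eq:probecost} and $T+\Pi$ times \eqref{eq:rescost}, the total cost is at most $\kappa TJ(\hat F)+o(R_T^*)$. With \eqref{eq:oracle}, this proves the regret bound. The integrand in \eqref{eq:state} is at most $C(\bar Q-y^*)$ during holds, by \eqref{eq:coercive}, and at most $C\ell^2$ during transfers. The same accounting gives \eqref{eq:state}. \hfill$\square$

\subsection{Proof of the Lower Bound}

Fix $L'<L$. In this subsection $N$ and $R_T^*$ are computed with $L'$ in place of $L$. Since $L'$ is arbitrary, it suffices to consider a sequence of horizons and controllers along which $\sup_{\mathcal S(s,L)}R_T/R_T^*$ has a finite limit, and to prove that this limit is at least $1$. Shortening each horizon by less than $\Pi$, we may assume that $T\in\Pi\mathbb N$.

Define
\begin{equation}
\Omega=\Big(\frac{2\kappa TN}{\alpha\beta}\Big)^{1/2},\qquad
\gamma=\frac{NT\tr H^2}{2\sigma^2\Omega^2}=\beta\,\frac{\tr H^2}{\Lambda\tr H}\in(0,\beta]. \label{eq:Omega}
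\end{equation}
By \eqref{eq:N},
\begin{equation}
\Omega\sim\frac{2sN^{2s+1}}{(s+1)(2s+1)L'^2},\qquad R_T^*\sim\frac{4s+1}{2s}\,\alpha\Omega. \label{eq:Omega2}
\end{equation}
We use only states $c$ supported on $m<N$, regarded as vectors in $\mathbb R^{2N}$. Then $f_c(t)=\Phi_tc$, where $\Phi_t$ is the real $2\times2N$ matrix whose blocks are the rotations by the angles $\mu_mt$. We have $\Phi_t\Phi_t^\top=NI_2$, and by \eqref{eq:orth},
\begin{equation}
\int_0^T\Phi_t^\top M\Phi_t\,dt=\tfrac T2(\tr M)I_{2N}\qquad\text{for symmetric }M. \label{eq:orth2}
\end{equation}
Finally, let
\[
d(x)=\frac{x^s}{1-x^s},\qquad x_m=\frac{m+1/2}N,\qquad D=\mathrm{diag}\big(d(x_m)I_2\big)_{m<N},\qquad \phi(w)=\int_0^1\frac{dx}{w+d(x)} .
\]
The next lemma does not involve the controller. In it, real matrices act on $\mathbb C^{2N}$ in the usual way, and $\top$ denotes transposition without conjugation.

\begin{lemma}\label{lem:resolvent}
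Let $\nu$ be a standard Brownian motion, and fix $\zeta=a+i\eta$ with $a\in\mathbb R$ and $\eta>0$. Put
\[
W=\frac1{\sigma\Omega}\int_0^T\Phi_t^\top H\Phi_t\,d\nu_t,\qquad G=(\zeta+D-W)^{-1},\qquad g_N=\frac{\E\tr G}{2N}.
\]
With constants that may depend on $\zeta$,
\begin{gather}
\mathbb P\Big(\sup_t\|N^{-1}\Phi_tG\Phi_t^\top-g_NI_2\|>N^{-1/8}\Big)\le CN^3e^{-N^{1/4}/C}, \label{eq:isotropy}\\
g_N=\phi(\zeta-\gamma g_N)+o(1). \label{eq:pastur}
\end{gather}
\end{lemma}
\begin{pf}
\textbf{Mean.} The matrix $G$ is symmetric, $\|G\|\le1/\eta$, and $\Im g_N\le0$. Let $O_r$ be the block diagonal matrix of the rotations by $\mu_mr$. It commutes with $D$, and $\Phi_{t+r}=\Phi_tO_r$. Since $T\in\Pi\mathbb N$, the centered Gaussian matrices $O_r^\top WO_r$ and $W$ have the same covariance. Therefore $\Phi_t(\E G)\Phi_t^\top$ does not depend on $t$. It equals its time average, which is $Ng_NI_2$ by \eqref{eq:orth2}.

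\step{Concentration.} The matrix $W$ is a linear function of finitely many independent standard normal variables, namely the coefficients of $d\nu$ in the orthonormal Fourier basis of $L^2(0,T)$. Let $y,y'$ be unit vectors. The gradient of $y^\top Gy'$ in these variables has norm at most
\[
\frac1{\sigma\Omega}\Big(\int_0^T\big|(\Phi_tGy)^\top H(\Phi_tGy')\big|^2dt\Big)^{1/2}
\le\frac{C\sqrt T}{\Omega}N^{1/4}\le CN^{-1/4}.
\]
Here we used the Cauchy--Schwarz inequality, and Lemma~\ref{lem:L4} with $\epsilon=1/8$ for the real and imaginary parts of $Gy$ and $Gy'$. A real $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $r$ with probability at most $2e^{-r^2/(2K^2)}$ \cite{BLM}. We apply this with $y,y'$ the rows of $N^{-1/2}\Phi_t$. The function $t\mapsto N^{-1}\Phi_tG\Phi_t^\top$ is $\Pi$-periodic and $CN^2$-Lipschitz, so a union bound over $N^3$ equally spaced times proves \eqref{eq:isotropy}.

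\step{Self-consistent equation.} Gaussian integration by parts gives
\[
(\zeta+D)\E G-I=\E[WG]=\frac1{\sigma^2\Omega^2}\,\E\int_0^T\Phi_t^\top H(\Phi_tG\Phi_t^\top)H\Phi_tG\,dt .
\]
If $\Phi_tG\Phi_t^\top$ is replaced by $Ng_NI_2$, the right side becomes $\gamma g_N\E G$, by \eqref{eq:orth2}. Since $\int_0^T|\Phi_ty|^2dt=T|y|^2$, the error has operator norm at most
\[
CNT\Omega^{-2}\,\E\sup_t\|N^{-1}\Phi_tG\Phi_t^\top-g_NI_2\|=o(1).
\]
Thus $(w_N+D)\E G=I+o(1)$, where $w_N=\zeta-\gamma g_N$ is bounded and $\Im w_N\ge\eta$. Inverting and taking traces gives $g_N=N^{-1}\sum_m(w_N+d(x_m))^{-1}+o(1)$. These Riemann sums converge to $\phi$ uniformly on compact subsets of the upper half-plane, which proves \eqref{eq:pastur}.
\end{pf}

\step{Reduction to a Gaussian prior.} By \eqref{eq:trace}, the error $e=\Theta-\Theta^*$ is
\[
e_t=\chi_t+\Phi_tc,\qquad \chi=\Theta_U-\Theta^* .
\]
The process $\chi$ is adapted to the filtration $\mathcal F_t$ generated by $Y$ and the seed. We use nothing else about the actuator, so we may modify $\chi$ directly.

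Set $\chi=0$ from the time at which $\int_0^t|\chi|^2$ reaches $T^2$. For $c\in\mathcal S(s,L)$, this happens before time $T$ only if the original cost exceeds $T^2/C$, hence with probability at most $CR_T/T^2$. The cost after that time is at most $CT$. The modification therefore multiplies the regret by at most $1+C/T$.

Let $Z_c=q(\chi+\Phi c)-q(\chi)$. Since $|Z_c|\le\lambda_+(|\chi||\Phi c|+|\Phi c|^2)$, the integral $\int_0^TZ_c^2dt$ now has a deterministic bound for each $c$. By Girsanov's theorem, the modified loop is defined for every $c\in\mathbb R^{2N}$. Its density with respect to the loop with $c=0$, whose noise we call $B^0$, is
\begin{equation}
\exp\Big(\frac1\sigma\int_0^TZ_c\,dB^0-\frac1{2\sigma^2}\int_0^TZ_c^2\,dt\Big), \label{eq:likelihood}
\end{equation}
and $dB=dB^0-\sigma^{-1}Z_c\,dt$.

Give $c$ Pinsker's prior, the centered Gaussian law with covariance $(\Omega D)^{-1}$. Then $\sum_m(m+\frac12)^{2s}|c_m|^2$ is a sum of independent chi-square variables with two degrees of freedom and weights $N^{2s}\Omega^{-1}x_m^s(1-x_m^s)\le C/N$. By \eqref{eq:Omega2} its mean tends to $L'^2$, so $\mathbb P(c\notin\mathcal S(s,L))\le e^{-N/C}$. For every $c$ the cost is at most $C(T^2+T|c|^2)$. From now on $\E$ includes the prior, and we have
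\begin{equation}
\mathcal R:=\E\int_0^Tq(e_t)\,dt\le(1+o(1))\sup_{\mathcal S(s,L)}R_T+o(1)=O(\Omega). \label{eq:bayes}
\end{equation}
Let $\tilde c=c-\E[c\,|\,\mathcal F_T]$. The normalized information and estimation error are
\[
j=\frac1{2\sigma^2\Omega}\,\E\int_0^T|\nabla q(e_t)|^2dt,\qquad v=\frac{\Omega}{2N}\,\E|\tilde c|^2 .
\]
Both are bounded. Indeed $\alpha\Omega j\le\mathcal R$, and $T\,\E|\tilde c|^2\le\E\int_0^T|e|^2dt\le C\mathcal R$ because $e_t-\Phi_t\tilde c$ is $\mathcal F_T$-measurable.

\step{Regret in terms of information and error.} We claim that
\begin{equation}
\frac{\mathcal R}{\alpha\Omega}\ge j+(\beta-\gamma)v-o(1). \label{eq:split}
\end{equation}
Let $\tilde q=q-|\nabla q|^2/(2\Lambda)$ and $\tilde H=H-H^2/\Lambda$. Then $\tilde q\ge0$, $\tilde H\succeq0$, and $\mathcal R=\alpha\Omega j+\E\int\tilde q(e)\,dt$. Given $\epsilon\in(0,1)$, choose $r>0$ such that $\tilde q(e)\ge\frac12e^\top\tilde He-\epsilon|e|^2$ for $|e|\le2r$. Let $\iota_t=\mathbf 1\{|\chi_t|\le r\}$. For every $k\ge2$,
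\begin{equation}
\tilde q(e)\ge\tfrac12\iota\,e^\top\tilde He-\epsilon|e|^2-C_{\epsilon,k}|\Phi c|^k,\qquad
(1-\iota)|\Phi c|^2\le\epsilon|e|^2+C_{\epsilon,k}|\Phi c|^k. \label{eq:pointwise}
\end{equation}
The first inequality holds because $\iota=1$ and $|e|>2r$ imply $|\Phi c|\ge|e|/2>r$. The second holds because $\iota=0$ and $|\Phi c|\le\sqrt\epsilon\,r/2$ imply $|e|\ge r/2$.

The vector $\Phi_tc$ is centered Gaussian with $\E|\Phi_tc|^2\le2N(2N)^s/\Omega\le CN^{-s}$. We can therefore fix $k$ so that $T\,\E|\Phi_tc|^k=O(1)$. Conditioning on $\mathcal F_T$ gives
\[
\E[\iota\,e^\top\tilde He]\ge\E[\iota\,(\Phi\tilde c)^\top\tilde H\Phi\tilde c],\qquad
\E[(1-\iota)|\Phi\tilde c|^2]\le\E[(1-\iota)|\Phi c|^2].
\]
Together with \eqref{eq:orth2} and \eqref{eq:pointwise}, these yield
\[
\E\int_0^T\tilde q(e)\,dt\ge\tfrac T4(\tr\tilde H)\,\E|\tilde c|^2-C\epsilon\mathcal R-C_\epsilon .
\]
By \eqref{eq:Omega}, the first term on the right equals $\alpha\Omega(\beta-\gamma)v$. Since $\epsilon$ is arbitrary, \eqref{eq:split} follows.

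\step{Posterior score and innovations.} Let $\mathsf p$ be the density of $c$ given $\mathcal F_T$, and let $S=\nabla\log\mathsf p$. By the stochastic Fubini theorem and the Burkholder--Davis--Gundy inequality, the exponent in \eqref{eq:likelihood} belongs almost surely to $W^{2,r}_{\rm loc}(\mathbb R^{2N})$ for every finite $r$. Its weak derivatives are obtained by differentiating under the integrals. Thus
\begin{align*}
S&=-\Omega Dc+\frac1\sigma\int_0^T\Phi^\top\nabla q(e)\,dB,\\
-\nabla S&=\Omega D+\frac1{\sigma^2}\int_0^T\Phi^\top\nabla q(e)\nabla q(e)^\top\Phi\,dt-\frac1\sigma\int_0^T\Phi^\top\nabla^2q(e)\Phi\,dB .
\end{align*}
The quantities $|c|^2$, $|S|^2$ and $\|\nabla S\|$ have finite expectation. Hence $\mathsf p$, $c\,\mathsf p$ and $\nabla\mathsf p$ belong almost surely to $W^{1,1}(\mathbb R^{2N})$, and their derivatives integrate to zero. This means that
\begin{equation}
\E[S\tilde c^\top|\,\mathcal F_T]=-I,\qquad \E[SS^\top|\,\mathcal F_T]=\E[-\nabla S\,|\,\mathcal F_T]. \label{eq:score}
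\end{equation}

Let $\hat q_t=\E[q(e_t)\,|\,\mathcal F_t]$. Since $\E\int_0^Tq(e)\,dt<\infty$, the innovation theorem \cite[Ch.~7]{LS} states that
\[
\nu_t=B_t+\frac1\sigma\int_0^t\big(q(e_r)-\hat q_r\big)dr
\]
is an $\mathcal F_t$-Brownian motion. We use this $\nu$ in Lemma~\ref{lem:resolvent}. The matrices $W$ and $G$ are then $\mathcal F_T$-measurable, while their law does not depend on the controller. Substitution gives
\begin{equation}
-\nabla S=\Omega(D-W)-V+\frac1{\sigma^2}\int_0^T\Phi_t^\top M_t\Phi_t\,dt, \label{eq:hessian}
\end{equation}
where
\[
V=\frac1\sigma\int_0^T\Phi^\top\big(\nabla^2q(e)-H\big)\Phi\,dB,\qquad
M_t=\nabla q(e_t)\nabla q(e_t)^\top+\big(q(e_t)-\hat q_t\big)H .
\]

\step{Resolvent-weighted van Trees inequality.} The matrix $P=G^*G$ is real and symmetric. It satisfies $P=-\Im G/\eta$ and $P(D-W)=\Re G-aP$. By \eqref{eq:score},
\begin{equation}
0\le\frac\Omega{2N}\,\E\big|\tilde c+\Omega^{-1}GS\big|^2=v-2\Re g_N+\frac{\E\tr(-P\nabla S)}{2N\Omega}. \label{eq:square}
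\end{equation}
We evaluate the contributions of the three terms of \eqref{eq:hessian} to the last fraction.

The first term contributes $\Re g_N-a|\Im g_N|/\eta$.

For the second, let $\|\cdot\|_F$ be the Frobenius norm. We have $\|\nabla^2q(e)-H\|_F^2\le\epsilon+C_\epsilon|e|^2$ for every $\epsilon>0$, and $\E\int_0^T|e|^2dt=O(\Omega)=o(T)$. By It\^o's isometry, $\E\|V\|_F^2=o(N^2T)$. Since $\|P\|_F\le C\sqrt N$, the contribution is $o(\sqrt{NT}/\Omega)=o(1)$.

The third term contributes
\[
\frac1{2\sigma^2\Omega}\,\E\int_0^T\tr\big(N^{-1}\Phi_tP\Phi_t^\top M_t\big)\,dt .
\]
Outside the exceptional event in \eqref{eq:isotropy}, $N^{-1}\Phi_tP\Phi_t^\top$ is within $CN^{-1/8}$ of $(|\Im g_N|/\eta)I_2$ for all $t$. Moreover $\E\int\|M_t\|dt\le C\mathcal R=O(\Omega)$. The exceptional event is negligible by the Cauchy--Schwarz inequality, because
\[
\|M_t\|\le C\big(|\chi_t|^2+N|c|^2+N\E[|c|^2\,|\,\mathcal F_t]\big)
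\]
shows that the second moment of $\int\|M_t\|dt$ is polynomial in $T$. Since $q(e_t)-\hat q_t$ has mean zero, $\E\int\tr M_t\,dt=2\sigma^2\Omega j$. The contribution is thus $j|\Im g_N|/\eta+o(1)$.

For every fixed $\zeta=a+i\eta$, inequality \eqref{eq:square} has become
\begin{equation}
v\ge\Re g_N+(a-j)\frac{|\Im g_N|}{\eta}-o(1). \label{eq:vT}
\end{equation}

\step{Passage to the real axis.} Pass to a subsequence along which $(j,v)\to(j_\infty,v_\infty)$, and fix $a>j_\infty$. For each $\eta\in(0,1)$ let $g$ be a limit point of $g_N$, and put $w=a+i\eta-\gamma g$. Then $\Im w\ge\eta$, and \eqref{eq:pastur} and \eqref{eq:vT} give
\begin{equation}
g=\phi(w),\qquad v_\infty\ge\Re g+(a-j_\infty)\frac{|\Im g|}\eta. \label{eq:limit}
\end{equation}
Taking imaginary parts in the definition of $w$ gives $\Im w=\eta+\gamma\,\Im w\int_0^1|w+d|^{-2}dx$. Hence
\begin{equation}
\int_0^1\frac{dx}{|w+d(x)|^2}\le\frac1\gamma,\qquad\text{and so}\qquad |g|\le\gamma^{-1/2}. \label{eq:L2bound}
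\end{equation}
By \eqref{eq:limit}, $|\Im g|=O(\eta)$. Along a sequence $\eta\to0$, therefore, $w$ converges to a real number $w_0$.

By Fatou's lemma, $(w_0+d)^{-2}$ is integrable. The function $d$ is smooth on $(0,1)$ and takes every positive value, so this forces $w_0\ge0$. By \eqref{eq:L2bound} the functions $(w+d)^{-1}$ are uniformly integrable, so $g\to\phi(w_0)$. We conclude that
\[
a=w_0+\gamma\phi(w_0),\qquad v_\infty\ge\phi(w_0).
\]

\step{Sharp constant.} Since $\gamma\le\beta$, the last two relations give
\[
a+(\beta-\gamma)v_\infty\ge w_0+\beta\phi(w_0).
\]
The function $w+\beta\phi(w)$ is convex on $[0,\infty)$. Because $1/(1+d(x))=1-x^s$, we have $\phi(1)=s/(s+1)$ and $\phi'(1)=-1/\beta$. The minimum is thus attained at $w=1$ and equals $(4s+1)/(2s)$. Letting $a\downarrow j_\infty$ and using \eqref{eq:split}, we find along the subsequence
\[
\liminf\frac{\mathcal R}{\alpha\Omega}\ge\frac{4s+1}{2s}.
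\]
By \eqref{eq:Omega2} and \eqref{eq:bayes}, this proves part (ii). \hfill$\square$

\subsection{Unknown Horizon}

The exponent in Theorem~\ref{thm:main} does not require knowledge of $T$. Run $U^\circ$ on successive horizons $2^k\Pi$, $k\ge1$. After each run, return to the setting $(0,0)$ by one transfer, which costs $O(k^2)$ and restores the initial state. Summing the resulting geometric series gives regret $O(T^{(2s+1)/(4s+1)})$ for all large $T$. We do not claim the sharp constant for this variant.

\section{Example}\label{sec:example}

This section evaluates \eqref{eq:Rstar}; it does not report a simulation. The regularity assumed in \cite{source} corresponds to $s=2$. The ball $\mathcal S(2,L)$ consists of the $u_0\in H^2(0,1)$ with $u_0'(0)=u_0(1)=0$ and $\|u_0''\|_{L^2}\le\pi^2L/\sqrt2$. After a change of sign, the quadratic map used there has
\[
H=\begin{bmatrix}1&1\\1&3/2\end{bmatrix},\qquad \kappa=\frac58,\qquad \Lambda=\frac{5+\sqrt{17}}4 .
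\]
The minimax regret is therefore asymptotic to
\[
9\,L^{2/9}\Big(\frac{\sigma^2}{15\Lambda}\Big)^{4/9}(\kappa T)^{5/9}\approx1.44\,\sigma^{8/9}L^{2/9}\,T^{5/9}.
\]
The comparison filter used for \eqref{eq:oracle} acts on a number of modes of order $T^{1/9}$. With it, $4/9$ of this value is spent on probing and $5/9$ on residual oscillation. The supremum defining $\Lambda$ is attained along the leading eigenvector of $H$, so a constant offset in that direction is an optimal probe.

\section{Conclusions}\label{sec:conclusion}

For $C^2$ strongly convex maps with bounded Hessian, the minimax regret of ES through the Schr\"odinger equation, from the cost alone in white noise, has been determined with its exact leading constant. It exceeds the $\sqrt T$ order of static maps by a power that depends on the smoothness of the unmeasured initial state. The optimal controller needs no prior knowledge of the map or of that smoothness.

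The result is asymptotic, and the preliminary stages of the controller were not tuned for short horizons. The design also relies on exact knowledge of the frequencies $\mu_m$ and on an actuator without a rate limit. The lower bound holds for any causal additive action on $\Theta$. The sharp constant for an unknown horizon, and the case of an unknown potential in the PDE, remain open.

\end{document}
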